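# Which Nonlinear Systems Turn Persistently Exciting Inputs into Full-Rank Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable linear system with $n$ states, every input that is persistently exciting of order $n+1$ produces the full-rank data needed for direct data-driven design. De Persis and Tesi exhibited a nonlinear system for which this fails arbitrarily close to an equilibrium. We ask for which systems it fails, and whether a higher order of excitation helps. We answer both questions for real analytic discrete-time systems with controllable linearization, considering experiments near the equilibrium with free initial state. With two or more inputs, some finite order guarantees full rank only if the system is linear. With one input, some finite order does so exactly when the system is obtained from a linear one by multiplying state and input by a common polynomial function of the state, and we compute the least such order. For a nonlinear system this order is at least $(n+1)(n+2)/2$, and the bound is attained. Within the class considered, the rank condition of Willems' lemma therefore characterizes linearity.

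## 1. Introduction

Many methods for controlling a system directly from data rely on the Fundamental Lemma of Willems et al. (2005). The lemma turns a property of the input, persistency of excitation, into a rank property of the measured data. It underlies data-driven simulation (Markovsky and Rapisarda, 2008), predictive control (Coulson et al., 2019) and feedback design by semidefinite programming (De Persis and Tesi, 2020).

For linear systems the role of excitation is by now well understood. Markovsky et al. (2023) describe the initial states at which a less exciting scalar input fails. Shakouri et al. (2025) prove a converse of the lemma: the inputs that work for all controllable linear systems are exactly the persistently exciting ones. Quantitative versions are due to Coulson et al. (2023) and Berberich et al. (2023).

Nonlinear extensions generally place the excitation condition on a lifted signal, which may involve the state (Berberich and Allgöwer, 2020; Yuan and Cortés, 2022; Shang et al., 2024). Alsalti et al. (2023) construct particular inputs that meet such conditions, and Padoan et al. (2016) study the excitation of sequences generated by autonomous nonlinear systems.

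The work closest to ours is that of De Persis and Tesi (2021), who keep the ordinary notion of excitation and the ordinary data matrices. They prove that a fixed persistently exciting experiment yields full-rank data once it has been scaled down enough. They also show that the system $x(k+1)=x(k)^2+u(k)$ has arbitrarily small experiments that are persistently exciting of order $2$ and yet give rank-deficient data. This example raises a question that, to our knowledge, has not been considered. Is the failure peculiar to that system, or to that order of excitation? Put differently, if the converse of Shakouri et al. identifies the *inputs* for which the lemma holds, what are the *systems* for which it holds?

We settle this question for analytic systems with controllable linearization, in three steps. We first construct single-input nonlinear systems for which a finite order of excitation does guarantee full rank near the equilibrium. We then prove that there are no other single-input examples, and we determine the order that each of them needs. Finally, we prove that with several inputs there are no nonlinear examples at all. One consequence is that no order of excitation suffices for either of the two systems studied by De Persis and Tesi (2021).

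Section 2 formulates the problem, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Preliminaries

Consider the system
$$x(k+1)=f(x(k),u(k)),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
Throughout the paper, *$f$ is real analytic near the origin, $f(0,0)=0$, and the linearization $(A,B)$ at the origin is controllable*. We write $f(x,u)=Ax+Bu+h(x,u)$. The system is called linear if $h=0$ near the origin, and nonlinear otherwise.

An experiment of length $T$ consists of an initial state $x(0)$ and inputs $u(0),\dots,u(T-1)$. It produces the matrices
$$U_{0,T}=[u(0)\ \cdots\ u(T-1)],\quad X_{0,T}=[x(0)\ \cdots\ x(T-1)],\quad X_{1,T}=[x(1)\ \cdots\ x(T)].$$
Its *amplitude* is the largest norm of a column of these matrices. It is *persistently exciting of order $L$* if the block Hankel matrix
$$H_L(u)=[u(i+j)]_{0\le i<L,\ 0\le j\le T-L}$$
has rank $mL$. This requires $T\ge(m+1)L-1$.

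De Persis and Tesi (2020, 2021) obtain locally stabilizing gains of the form $U_{0,T}Q(X_{0,T}Q)^{-1}$, where $Q$ solves a semidefinite program. Apart from a bound on the nonlinear remainder, their design uses the following condition on the data.

**Assumption 1.** Both $\begin{bmatrix}U_{0,T}\\ X_{0,T}\end{bmatrix}$ and $X_{1,T}$ have full row rank.

The next two results give conditions under which it holds.

**Theorem 1** (Willems et al., 2005). *For a controllable linear system, every experiment that is persistently exciting of order $n+1$ satisfies Assumption 1.*

**Theorem 2** (De Persis and Tesi, 2021, Theorem 4). *Let $(x_0,u)$ be an experiment on (1) that is persistently exciting of order $n+1$. There is $\overline\varepsilon>0$ such that $(\varepsilon x_0,\varepsilon u)$ satisfies Assumption 1 whenever $0<\varepsilon<\overline\varepsilon$.*

The threshold in Theorem 2 depends on the experiment. We want to know when one threshold serves for all experiments of a given order.

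**Definition 1.** The order $L$ is *sufficient* for (1) if for every $T$ there is $\varepsilon>0$ such that Assumption 1 holds for all experiments of length $T$ and amplitude less than $\varepsilon$ that are persistently exciting of order $L$. The least sufficient order is denoted by $L^*$, with $L^*=\infty$ if there is none.

As in Theorem 1, the initial state is free. A linear change of state coordinates does not affect $L^*$. We use multi-index notation: $z^\alpha=\prod_i z_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$, and $e_j$ is the $j$th unit vector.

## 3. Main results

We establish the following facts.

1. Rescaling a single-input linear system by a polynomial function of its state gives a system with $L^*<\infty$ (Proposition 1).
2. Every single-input system with $L^*<\infty$ arises in this way. The value of $L^*$ is explicit, and it is at least $(n+1)(n+2)/2$ unless the system is linear (Theorems 3 and 4).
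3. A system with several inputs has $L^*<\infty$ only if it is linear (Theorem 5).

### 3.1 Nonlinear systems with a sufficient order

**Example.** Start from the scalar system $y(k+1)=v(k)$ and set
$$x=(1+y^2)y,\qquad u=(1+y^2)v .$$
In the new variables the system is nonlinear, with $f(x,u)=u+u^3-x^2u+\cdots$. Suppose that its data are rank deficient because $u(k)=Kx(k)$ for all $k$. Then also $v(k)=Ky(k)$, and so
$$u(k)=K\big(y(0)K^k+y(0)^3K^{3k}\big).$$
This input is persistently exciting of order $2$ if $y(0)\ne0$, $K\ne0,\pm1$ and $T\ge3$. It is never persistently exciting of order $3$. ∎

The construction works in every dimension.

**Definition 2.** A single-input system (1) is a *rescaled linear system* if there is a real polynomial $r$ on $\mathbb R^n$ with $r(0)=1$ such that, near the origin,
$$f\big(r(y)y,\ r(y)v\big)=r(Ay+Bv)\,(Ay+Bv). \tag{2}$$

The map $(y,v)\mapsto r(y)(y,v)$ is tangent to the identity at the origin. Hence every such $r$ defines through (2) an analytic system with linearization $(A,B)$.

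In the single-input case we take $(A,B)$ in controllable canonical form, with $B=e_n$. Let
$$a(s)=\det(sI-A),\qquad b(s)=(1,s,\dots,s^{n-1})^\top .$$
For $\lambda=(\lambda_1,\dots,\lambda_n)$, let $K(\lambda)$ be the gain that places the eigenvalues of $A+BK$ at $\lambda$. Its entries are symmetric polynomials of degree at most one in each $\lambda_i$. With $V=[b(\lambda_1)\ \cdots\ b(\lambda_n)]$ and $\Lambda=\operatorname{diag}(\lambda)$, we have
$$(A+BK(\lambda))V=V\Lambda,\qquad K(\lambda)V=[a(\lambda_1)\ \cdots\ a(\lambda_n)].$$
Define $N(r)$ as the number of monomials in $z$ that occur in
$$r(Vz)\sum_{i=1}^n a(\lambda_i)z_i \tag{3}$$
with a coefficient that is not identically zero in $\lambda$.

**Proposition 1.** *For a rescaled linear system, the order $N(r)+1$ is sufficient.*

*Proof.* A small experiment corresponds to a trajectory of $y(k+1)=Ay(k)+Bv(k)$ with $r(y(k))\neq0$. The data matrices of the two systems differ only by nonzero scalings of their columns.

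Suppose that Assumption 1 fails. Since $[A\ B]$ has full row rank, the vectors $(y(k),v(k))$, $0\le k<T$, must then lie in a hyperplane. In canonical form, a trajectory is described by a free scalar sequence $\zeta$, with $y(k)=(\zeta(k),\dots,\zeta(k+n-1))^\top$. Moreover, $(y(k),v(k))$ is an invertible linear function of $\zeta(k),\dots,\zeta(k+n)$. Hence
$$\sum_{i=0}^n p_i\,\zeta(k+i)=0,\qquad 0\le k<T, \tag{4}$$
for some nonzero polynomial $p(s)=\sum_i p_is^i$.

If $p$ has $n$ distinct roots $\lambda_i$, then $y(k)=V\Lambda^kz$ for some $z$, and $v(k)=K(\lambda)y(k)$. By (3), $u(k)=r(y(k))v(k)$ is a combination of at most $N(r)$ geometric sequences. Thus $\operatorname{rank}H_{N(r)+1}(u)\le N(r)$.

The $T$ equations (4) are independent for every $p\ne0$, so their solution space depends continuously on $p$. Since $u$ is polynomial in $\zeta$, the rank bound extends to every $p\neq0$ by taking limits. The experiment is therefore not persistently exciting of order $N(r)+1$. ∎

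### 3.2 Generating rank-deficient data by feedback

To show that an order is not sufficient, we impose the rank deficiency and ask how exciting the input can still be. For general $m$, split $u=(u_1,w)$ with $w\in\mathbb R^{m-1}$, and set
$$u_1(k)=Kx(k)+Jw(k). \tag{5}$$
When $m=1$, the terms $J$ and $w$ are absent. Every experiment that obeys (5) violates Assumption 1.

We say that the order $L$ *fails in closed loop* if the following holds for all $(K,J)$ outside a proper algebraic set: for every $T\ge(m+1)L-1$, there are experiments of length $T$ and arbitrarily small amplitude that obey (5) and are persistently exciting of order $L$. Such an order is not sufficient.

For $T=(m+1)L-1$ the matrix $H_L(u)$ is square. Let $\Delta_L$ be its determinant under (5). This is a power series in $x(0),w(0),\dots,w(T-1)$ whose coefficients are polynomials in $(K,J)$.

**Lemma 1.** *If $\Delta_L\not\equiv0$, then the order $L$ fails in closed loop.*

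*Proof.* Some coefficient of $\Delta_L$ is a nonzero polynomial. For $(K,J)$ outside its zero set, $\Delta_L$ is nonzero at points arbitrarily close to the origin. The corresponding experiments can be prolonged with $w=0$, which only adds columns to $H_L(u)$. ∎

### 3.3 With one input, rescaling is the only possibility

Let $m=1$. In this subsection the $\lambda_i$ are indeterminates, and series are formal, with coefficients in the field $\mathbb C(\lambda)$. For a vector series $F$, we write $F_{\alpha,j}$ for the coefficient of $z^\alpha$ in its $j$th component.

Put $K=K(\lambda)$, $A_K=A+BK$ and $g(x)=f(x,Kx)$. The Poincaré linearization of $g$ (see Arnold, 1988, Chapter 5) is the series $\Phi(y)=y+\cdots$ that satisfies
$$\Phi(A_Ky)=g(\Phi(y)). \tag{6}$$
On homogeneous maps of degree $d\geq2$, the operator $\phi\mapsto\phi\circ A_K-A_K\phi$ has polynomial entries and eigenvalues $\lambda^\alpha-\lambda_j$, where $|\alpha|=d$. Hence $\Phi$ exists and is unique. Its coefficients are real symmetric rational functions of $\lambda$, and their denominators divide products of these binomials.

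Define
$$G(z)=V^{-1}g(Vz),\qquad \Psi(z)=V^{-1}\Phi(Vz),$$
$$P(z)=K\Phi(Vz)=\sum_ja(\lambda_j)\Psi_j(z)=\sum_\gamma c_\gamma(\lambda)z^\gamma .$$
Equation (6) becomes the recursion
$$(\lambda^\alpha-\lambda_j)\Psi_{\alpha,j}=\big[(G-\Lambda)\circ\Psi\big]_{\alpha,j}. \tag{7}$$
Let $\mathcal S=\{\gamma: c_\gamma\ne0\}$, and let $N\le\infty$ be its cardinality. The series $P$ is unchanged when $\lambda$ and $z$ are permuted simultaneously, so $\mathcal S$ is invariant under permutations. It contains every $e_j$, because $c_{e_j}=a(\lambda_j)$.

**Claim 1.** $\Delta_L\not\equiv0$ for every positive integer $L\le N$.

*Proof.* Substituting $x(0)=\Phi(Vz)$ gives $u(k)=\sum_\gamma c_\gamma z^\gamma(\lambda^\gamma)^k$. Order the exponents by degree and then lexicographically. By the Cauchy–Binet formula,
$$\Delta_L=\sum_{\gamma^1<\dots<\gamma^L}\ \prod_i c_{\gamma^i}z^{\gamma^i}\prod_{i<j}\big(\lambda^{\gamma^i}-\lambda^{\gamma^j}\big)^2,$$
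where the $\gamma^i$ range over $\mathcal S$. The $L$ smallest elements of $\mathcal S$ contribute a nonzero term whose exponent in $z$ is strictly smaller than that of every other term. ∎

If $N=\infty$, every order thus fails in closed loop. **We assume from now on that $N<\infty$**, so that $P$ is a polynomial in $z$, say of degree $D$. Our aim is to show that $\Phi$ does not depend on $\lambda$. We do so by proving that its coefficients are bounded at infinity and have no poles.

For nonzero $c\in\mathbb C(\lambda)$, let $\deg_ic$ be the degree in $\lambda_i$ of its numerator minus that of its denominator, and put $\deg_i0=-\infty$. Let $\operatorname{ord}_\delta c$ be the exponent of the irreducible polynomial $\delta$ in the factorization of $c$. Then
$$\deg_ic=\sum_\delta \operatorname{ord}_\delta(c)\,\deg_i\delta . \tag{8}$$

**Claim 2.** Every coefficient of $\Phi$ has $\deg_i\le0$ for all $i$. Consequently,
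$$\deg_ic_\gamma\le1+(n-1)\gamma_i . \tag{9}$$

*Proof.* By symmetry we may take $i=n$. Call $c$ bounded if $\deg_nc\le0$. The bounded elements form a ring.

Let $W=V\operatorname{diag}(1,\dots,1,\lambda_n^{1-n})$. The matrices $W$, $W\Lambda^{-1}$ and $KW\Lambda^{-1}$ are bounded. So is $W^{-1}$, because $\deg_n\det W=0$. Put $\Upsilon(z)=W^{-1}\Phi(Wz)$ and $\Gamma(z)=\Lambda\Upsilon(\Lambda^{-1}z)$. Evaluating (6) at $y=W\Lambda^{-1}z$ gives
$$\Upsilon=\Gamma+R,\qquad R=W^{-1}h\big(W\Lambda^{-1}\Gamma,\ KW\Lambda^{-1}\Gamma\big).$$
Since $\Upsilon_{\alpha,j}=\lambda^\alpha\lambda_j^{-1}\Gamma_{\alpha,j}$, we obtain
$$\Gamma_{\alpha,j}=\frac{\lambda_j}{\lambda^\alpha-\lambda_j}R_{\alpha,j},\qquad|\alpha|\ge2 .$$
The fraction is bounded, and $R_{\alpha,j}$ involves only coefficients of $\Gamma$ of degree less than $|\alpha|$. By induction, $\Gamma$ and $R$ have bounded coefficients, and hence so do $\Upsilon$ and $\Phi$.

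Inequality (9) follows because $K$ has degree at most $1$ in $\lambda_i$, and $b(\lambda_i)$ has degree $n-1$. ∎

Call $\delta$ a *pole* if some coefficient of $\Phi$ has $\operatorname{ord}_\delta<0$. A pole divides some $\lambda^\alpha-\lambda_j$ with $|\alpha|\geq 2$. These binomials are squarefree, and their irreducible factors are of three types:

- **(I)** $\lambda_j$;
- **(II)** $\lambda^{\beta_0}-\omega$, where $\beta_0\in\mathbb N^n$ has entries with greatest common divisor $1$ and $\omega$ is a root of unity;
- **(III)** $\lambda^\alpha-\lambda_j$, where $|\alpha|\ge2$ and $\alpha_j=0$.

Fix such a $\delta$, and let $\mathcal O$ be the ring of rational functions with $\operatorname{ord}_\delta\ge0$. Since $\delta$ does not divide $\det V$, the coefficients of $G$ belong to $\mathcal O$.

The Poincaré–Dulac procedure removes a term $z^\alpha e_j$ from $G$ by dividing by $\lambda^\alpha-\lambda_j$. We apply it whenever this binomial is invertible in $\mathcal O$. The result is a series $\Theta(z)=z+\cdots$ over $\mathcal O$ such that $\hat G=\Theta^{-1}\circ G\circ\Theta$ contains only terms $z^\alpha e_j$ with $\lambda^\alpha\equiv\lambda_j \pmod\delta$.

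The series $\hat\Psi=\Theta^{-1}\circ\Psi$ solves (7) with $\hat G$ in place of $G$, and
$$P=S\circ\hat\Psi,\qquad\text{where } S=KV\Theta\in\mathcal O[[z]]. \tag{10}$$
If the coefficients of $\hat\Psi$ belong to $\mathcal O$, then $\delta$ is not a pole.

**Claim 3.** There are no poles of type (I) or (II).

*Proof.* In both cases $\hat G_j=z_j(\lambda_j+\psi_j(z))$, with $\psi_j(0)=0$. Indeed:

- For $\delta=\lambda_j$, the only nonlinear terms left are the $z^\alpha e_j$ with $\alpha_j\geq1$. In particular, $\psi_i=0$ for $i\neq j$.
- For type (II), let $\beta$ be $\beta_0$ times the order of $\omega$. For $\kappa\in\mathbb Z^n$, we have $\lambda^\kappa\equiv1$ exactly when $\kappa\in\mathbb Z\beta$. Hence each $\psi_j$ is a series in $t=z^\beta$.

Let $\sigma E=E\circ\hat G$ and $q(s)=\prod_{\gamma\in\mathcal S}(s-\lambda^\gamma)$. From (10) and $\hat G\circ\hat\Psi=\hat\Psi\circ\Lambda$ we get $q(\sigma)S=0$.

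Let $S_j$ be the part of $S$ formed by the monomials $z^\alpha$ with $\lambda^\alpha\equiv\lambda_j$. It is nonzero, because it contains $a(\lambda_j)z_j$. The operator $\sigma$ preserves the grouping of monomials by the residue of $\lambda^\alpha$, so $q(\sigma)S_j=0$.

Divide $S_j$ by the largest power of $\delta$ that divides all its coefficients, and work from here on in the residue field $\mathcal O/\delta\mathcal O$. We obtain a nonzero series. Its iterates under $\sigma$ span a finite-dimensional space, since $q$ is monic. Choose in this space a nonzero element $E_j$ with the highest order of vanishing at $z=0$. The series $\sigma E_j-\lambda_jE_j$ lies in the same space and vanishes to a higher order. Therefore
$$\sigma E_j=\lambda_jE_j. \tag{11}$$

*Type (I), $\delta=\lambda_j$.* Write $E_j=z_j^kF$ with $F$ not divisible by $z_j$. Then $\sigma F\ne0$, as one sees by setting $z_j=0$. Equation (11) reads $(z_j\psi_j)^k\,\sigma F=0$, and so $\psi_j=0$.

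*Type (II).* Each $E_j$ is $z_j$ times a series in $t$. Thus $E=\prod_jE_j^{\beta_j}$ has the form $ct^\nu+\cdots$ with $c\ne0$ and $\nu\ge1$, and (11) gives $\sigma E=E$. Also, $\sigma t$ is a series in $t$ with linear term $t$. If $\sigma t=t+c't^{k+1}+\cdots$ with $c'\ne0$ and $k\geq1$, then
$$\sigma E-E=\nu cc't^{\nu+k}+\cdots\ne0,$$
which is a contradiction. Hence $\sigma t=t$. It follows that $\sigma E_j=(\lambda_j+\psi_j)E_j$, and (11) gives $\psi_j=0$ for all $j$.

In both cases, all nonlinear coefficients of $\hat G$ are divisible by $\delta$. Since $\lambda^\alpha-\lambda_j$ is squarefree, (7) shows inductively that $\hat\Psi$ has coefficients in $\mathcal O$. ∎

A single pole of type (III) is compatible with $P$ being a polynomial. To exclude such poles, we show that together they force one coefficient of $P$ to have more zeros than (9) allows.

From now on, $\gamma$ denotes the lexicographically largest element of $\mathcal S$ of degree $D$. By symmetry, $\gamma_1\ge\dots\ge\gamma_n$, and so $\gamma_1\ge1$.

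**Claim 4.**

(a) If $\delta=\lambda_i-\lambda_l$ with $i<l$, then $\operatorname{ord}_\delta c_\gamma\ge2\gamma_l$.

(b) If $\delta=\lambda^\alpha-\lambda_j$ is a pole of type (III), then $\operatorname{ord}_\delta c_\gamma\ge\gamma_j-\ell$, where $\ell=\min_{i:\,\alpha_i>0}\lfloor\gamma_i/\alpha_i\rfloor$.

*Proof.* In each part, $\mathcal O$ is the ring associated with the given $\delta$.

(a) Let $F(z_i,z_l)$ be the coefficient of $\prod_{k\ne i,l}z_k^{\gamma_k}$ in the degree-$D$ part of $P$. By the maximality of $\gamma$ and the symmetry of $\mathcal S$, both exponents of every monomial of $F$ are at least $\gamma_l$. Thus $(z_iz_l)^{\gamma_l}$ divides $F$.

Put $s=z_i+z_l$ and $t=\delta z_l$. Then
$$b(\lambda_i)z_i+b(\lambda_l)z_l=b(\lambda_i)s+\frac{b(\lambda_l)-b(\lambda_i)}{\delta}\,t .$$
Since $\delta$ is not a pole, it follows that $F\in\mathcal O[s,t]$. The polynomial $\delta^2z_iz_l=t(\delta s-t)$ is primitive in $\mathcal O[s,t]$. By Gauss's lemma, $F=(\delta^2z_iz_l)^{\gamma_l}F_1$ with $F_1\in\mathcal O[s,t]\subset\mathcal O[z_i,z_l]$. This proves (a).

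(b) Modulo $\delta$, we have $\lambda^\kappa\equiv1$ exactly when $\kappa\in\mathbb Z(\alpha-e_j)$. Among the vectors $\alpha'-e_l$ with $\alpha'\in\mathbb N^n$ and $|\alpha'|\ge2$, only $\alpha-e_j$ has this property. Hence
$$\hat G=\Lambda z+cz^\alpha e_j,\qquad\hat\Psi=z+\rho z^\alpha e_j,\qquad\rho=c/\delta,$$
with $c\in\mathcal O$. Because $\delta$ is a pole, $\operatorname{ord}_\delta\rho=-1$.

Let $\tau=z_j/z^\alpha$ and $M=z^\gamma\tau^{-\gamma_j}$. The monomial $M$ does not involve $z_j$. The monomials whose exponents are congruent to $\gamma$ modulo $\alpha-e_j$ are $M\tau^k$, for $0\le k\le\gamma_j+\ell$. Composition with $\hat\Psi$ preserves each congruence class and replaces $\tau$ by $\tau+\rho$. By (10), the parts of $S$ and $P$ in the class of $\gamma$ are therefore $Mp(\tau)$ and $Mp(\tau+\rho)$, for some $p\in\mathcal O[\tau]$ of degree at most $\gamma_j+\ell$.

For $k<\gamma_j$, the monomial $M\tau^k$ has degree greater than $D$ and does not occur in $P$. So $\tau^{\gamma_j}$ divides $p(\tau+\rho)$. By Gauss's lemma,
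$$p(\tau)=(\tau/\rho-1)^{\gamma_j}p_1(\tau),\qquad p_1\in\mathcal O[\tau],\quad\deg p_1\le\ell .$$
Thus $c_\gamma=\rho^{-\gamma_j}p_1(\rho)$, which has order at least $\gamma_j-\ell$. ∎

**Claim 5.** There are no poles of type (III).

*Proof.* Suppose that there is one, so that $n\ge2$. Let $\mathcal A$ be the set of $\alpha$ with $\alpha_n=0$ for which $\lambda^\alpha-\lambda_n$ is a pole. By symmetry, $\mathcal A$ is nonempty and invariant under permutations of the first $n-1$ entries.

*Step 1: counting zeros and poles in $\lambda_n$.* We apply (8) to $c_\gamma$ with $i=n$. To each $\alpha\in\mathcal A$ we attach a group of poles. It consists of $\lambda^\alpha-\lambda_n$ and, for each $i$ with $\alpha_i>0$, the pole obtained from it by exchanging $\lambda_i$ and $\lambda_n$. Every pole that involves $\lambda_n$ appears exactly once in these groups.

Let $i^*$ be the last index with $\alpha_{i^*}>0$. By Claim 4(b), the pole $\lambda^\alpha-\lambda_n$ contributes at least $\gamma_n-\gamma_{i^*}/\alpha_{i^*}$ to (8). The pole obtained by exchanging $\lambda_i$ and $\lambda_n$ has degree $\alpha_i$ in $\lambda_n$, and contributes at least $\alpha_i(\gamma_i-\gamma_n/\alpha_i)$. The whole group therefore contributes at least
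$$\chi_\alpha=\Big(\alpha_{i^*}-\frac1{\alpha_{i^*}}\Big)\gamma_{i^*}+\sum_{i<i^*,\ \alpha_i>0}(\alpha_i\gamma_i-\gamma_n).$$
Every term of $\chi_\alpha$ is nonnegative.

By Claim 4(a), the factors $\lambda_i-\lambda_n$ contribute at least $2(n-1)\gamma_n$ in total. All remaining factors contribute nonnegatively. Together with (9), this gives
$$2(n-1)\gamma_n+\sum_{\alpha\in\mathcal A}\chi_\alpha\ \le\ \deg_nc_\gamma\ \le\ 1+(n-1)\gamma_n . \tag{12}$$

*Step 2: reduction to one case.* If some element of $\mathcal A$ has a single nonzero entry $d$, then $de_1\in\mathcal A$ and $\chi_{de_1}\ge3/2$. This contradicts (12). Hence all elements of $\mathcal A$ have at least two nonzero entries. In particular $n\ge3$, and (12) forces $\gamma_n=0$.

Now $\chi_\alpha\ge\alpha_1\gamma_1$ for all $\alpha\in\mathcal A$. So exactly one $\alpha\in\mathcal A$ has $\alpha_1>0$, and $\alpha_1=\gamma_1=1$. This $\alpha$ is fixed by the permutations of the entries $2,\dots,n-1$, so its first $n-1$ entries are all positive. It is then fixed by all permutations of those $n-1$ entries. Therefore $\mathcal A=\{(1,\dots,1,0)\}$.

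The vector $\gamma$ consists of $D$ ones followed by zeros, and $\chi_\alpha=\min(D,n-2)$. If $D=1$, then $c_\gamma=a(\lambda_1)$ has $\deg_nc_\gamma=0$, contrary to (12). Thus $D\ge2$. By (12) and $\gamma_n=0$, the only remaining case is $n=3$ and $\gamma=(1,1,0)$.

*Step 3: the remaining case.* By Claim 4,
$$c_\gamma=\kappa\,\frac{(\lambda_1-\lambda_2)^2(\lambda_2\lambda_3-\lambda_1)(\lambda_1\lambda_3-\lambda_2)}{\lambda_1\lambda_2-\lambda_3}$$
for some polynomial $\kappa\ne0$. The fraction attains the bound (9) in each variable, so $\kappa$ is constant.

On the other hand, with $\mu=\lambda_1\lambda_2$, equation (7) gives
$$c_\gamma=\sum_{j=1}^3\frac{a(\lambda_j)G_{\gamma,j}}{\mu-\lambda_j}.$$
By the formula for the inverse of a Vandermonde matrix, $G_{\gamma,j}$ is a polynomial divided by $\prod_{i\ne j}(\lambda_j-\lambda_i)$. Multiply both expressions for $c_\gamma$ by $(\mu-\lambda_3)(\lambda_3-\lambda_1)(\lambda_3-\lambda_2)$ and set $\lambda_3=\mu$. We find that $a(\mu)$ divides
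$$\mu^2(\lambda_1-\lambda_2)^2(\lambda_1^2-1)(\lambda_2^2-1)(\lambda_1-1)(\lambda_2-1)$$
in $\mathbb C[\lambda_1,\lambda_2]$.

This is impossible. The monic cubic $a(\mu)$ either equals $\mu^3$ or has an irreducible factor $\lambda_1\lambda_2-s_0$ with $s_0\ne0$, and neither divides the displayed polynomial. ∎

These claims yield the classification.

**Theorem 3.** *Let (1) be analytic with controllable linearization, and let $m=1$. Then $L^*<\infty$ if and only if (1) is a rescaled linear system, in which case*
$$L^*=N(r)+1 .$$
*Whether $L^*$ is finite or not, every order $L<L^*$ fails in closed loop.*

*Proof.* If $N=\infty$, all orders fail in closed loop, by Claim 1 and Lemma 1.

Let $N<\infty$. The coefficients of $\Phi$ are polynomials in $\lambda$ by Claims 3 and 5, and so they are real constants by Claim 2. Every gain is of the form $K(\lambda)$. Hence, for all $K$, the series $K\Phi$ has degree at most $D$, and
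$$\Phi(Ay+BKy)=f(\Phi(y),K\Phi(y)). \tag{13}$$
In particular, $\Phi$ is a polynomial map.

Differentiate the last component of (13) with respect to $K_i$ at $K=0$:
$$\frac{\partial\Phi_n}{\partial y_n}(Ay)\;y_i=\frac{\partial f_n}{\partial u}(\Phi(y),0)\;\Phi_i(y).$$
Both derivatives equal $1$ at $y=0$, and neither depends on $i$. Thus $\Phi(y)=r(y)y$ for a scalar series $r$ with $r(0)=1$. This series is a polynomial because $\Phi$ is.

Equation (13) now says that each homogeneous part of (2) holds whenever $v=Ky$ for some $K$. This includes all $(y,v)$ with $y\ne0$, so (2) holds identically.

Conversely, for a rescaled linear system the map $\Phi(y)=r(y)y$ solves (6). Then $P$ is the polynomial (3), and $N=N(r)$. The orders $L\le N(r)$ fail in closed loop by Claim 1 and Lemma 1, and the order $N(r)+1$ is sufficient by Proposition 1. ∎

The formula for $L^*$ reveals a gap between linear and nonlinear systems.

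**Theorem 4.** *Under the hypotheses of Theorem 3, every nonlinear system satisfies*
$$L^*\ge\frac{(n+1)(n+2)}2 .$$
*Equality holds for the rescaled linear systems with $\deg r=1$, and these are nonlinear.*

*Proof.* By Theorem 3 we need only consider rescaled linear systems. By the uniqueness of $\Phi$, such a system is linear exactly when $r=1$. Let $r\ne1$. The polynomial (3) has $n$ linear terms and degree $D\ge2$. We show that it has at least $n(n+1)/2$ terms of degree $D$. This is clear for $n=1$, so let $n\ge2$.

Let $c'z^{\gamma'}$ be the lexicographically largest top-degree term of $r(Vz)$. By symmetry, $\gamma'$ is nonincreasing. We have $\gamma=\gamma'+e_1$ and $c_\gamma=a(\lambda_1)c'$. Hence $\gamma_1>\gamma_2$, and $c_\gamma$ is a polynomial with $\deg_nc_\gamma\le(n-1)\gamma_n$. Claim 4(a) then forces $\gamma_n=0$.

If $\gamma_2>0$, then $n\ge3$ and the entries of $\gamma$ take at least three values. So $\gamma$ has at least $n(n-1)\ge n(n+1)/2$ distinct permutations, all of which lie in $\mathcal S$.

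If $\gamma_2=0$, then $\gamma=De_1$ and $c_\gamma$ depends only on $\lambda_1$. When $\lambda_2=\lambda_1$, the polynomial (3) depends on $z_1$ and $z_2$ only through their sum, so the coefficient of $z_1^{D-1}z_2$ becomes $Dc_\gamma\ne0$. Thus $\mathcal S$ contains the permutations of both $De_1$ and $(D-1)e_1+e_2$. There are at least $n+n(n-1)/2=n(n+1)/2$ of them.

In either case $N(r)\ge n+n(n+1)/2$, which is the stated bound. If $\deg r=1$, equality holds because this is the total number of monomials of degree one or two. ∎

### 3.4 With several inputs, only linear systems remain

When $m\ge2$, the relation (5) leaves the signal $w$ free. This freedom rules out every nonlinearity.

**Theorem 5.** *Let (1) be analytic with controllable linearization, and let $m\ge2$. If the system is nonlinear, then every order fails in closed loop, so that $L^*=\infty$.*

*Proof.* By Lemma 1, it is enough to assume that $h\neq0$ and $\Delta_L\equiv0$ for some $L$, and to derive a contradiction.

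(i) *Controllability under (5).* Split $B=[B_1\ B_2]$ according to $u=(u_1,w)$. Call $(K,J)$ regular if $(A+B_1K,\,B_2+B_1J)$ is controllable.

Choose $J$ with $\tilde B=B_2+B_1J\ne0$. If $(K,J)$ is not regular, the Hautus test gives $s\in\mathbb C$ and a complex row $\phi\ne0$ such that $\phi\tilde B=0$ and $\phi(A+B_1K)=s\phi$. Since $(A,B)$ is controllable, $\phi B_1\ne0$. Normalizing $\phi B_1=1$, we get $K=\phi(sI-A)$.

The rows with $\phi\tilde B=0$ and $\phi B_1=1$ form an affine space that is empty or has dimension at most $n-2$. The corresponding gains $K$ therefore lie in a proper algebraic set. Thus regular pairs exist. As controllability is a rank condition on a polynomial matrix, they are dense.

(ii) *A recurrence with constant coefficients.* This step is the classical Casoratian argument, carried out in a difference field of the kind used by Aranda-Bricaire et al. (1996).

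Fix a regular pair. Let $\mathcal K$ be the field of quotients of real power series in finitely many of the variables $x(0),w(0),w(1),\dots$. Let $\sigma$ be the shift, which substitutes $x(1)$ for $x(0)$ and $w(k+1)$ for $w(k)$. By regularity, $x(1),w(1),w(2),\dots$ are part of a coordinate system. So $\sigma$ is injective on series and extends to $\mathcal K$.

The only elements fixed by $\sigma$ are the real constants. Indeed, suppose that $c$ depends on $w(k)$, with $k$ maximal. Then
$$\frac{\partial(\sigma c)}{\partial w(k+1)}=\sigma\Big(\frac{\partial c}{\partial w(k)}\Big)\ne0,$$
and so $\sigma c\ne c$. A fixed element therefore depends only on $x(0)$, and it satisfies $c(x(0))=c(x(n))$. By regularity, $x(0)$ and $x(n)$ are part of a coordinate system, so $c$ is constant.

The columns of the square matrix $H_L(u)$ are $F,\sigma F,\dots,\sigma^{mL-1}F$, where $F$ is the first column. They are dependent over $\mathcal K$. Take the first column that depends on its predecessors. These predecessors span a proper subspace that contains $F$ and is mapped into itself by $\sigma$. Applying $\sigma$ to its reduced echelon basis does not change the pivot coordinates, so this basis is fixed by $\sigma$ and hence real.

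Consequently there are real rows $\theta_i$, not all zero, such that
$$\sum_{i=0}^{L-1}\theta_iu(k+i)=0\qquad\text{for all }k\ge0 . \tag{14}$$
Since the $w(k)$ are independent variables, (14) must involve $u_1$.

(iii) *An identity for the leading nonlinearity.* Let $h_d$ be the lowest nonzero homogeneous part of $h$, where $d\ge2$. Take $x(0)=0$ and extend the trajectory by zero to negative times. By time invariance, (14) then holds for all $k\in\mathbb Z$.

Expand the trajectory in the variables $w(k)$. The degree-$d$ part of $u_1$ satisfies a nontrivial scalar recurrence and vanishes for $k<0$, so it vanishes for all $k$. Let $(x^l,u^l)$ be the linear part of the trajectory and $x^{[d]}$ the degree-$d$ part of the state. Then
$$Kx^{[d]}(k)=0,\qquad x^{[d]}(k+1)=Ax^{[d]}(k)+h_d(x^l(k),u^l(k)).$$

Write (5) as $\xi x+\eta u=0$, where $(\xi,\eta)$ is any nonzero multiple of $(K,-1,J)$. By (i), the rows $(\xi,\eta)$ that come from regular pairs are dense. For each of them,
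$$\sum_{j=0}^k\xi A^{k-j}h_d(x^l(j),u^l(j))=0 \tag{15}$$
along every trajectory of the linearization that starts at $x^l(0)=0$ and lies in the hyperplane $\xi x+\eta u=0$. For $k\ge n$, regularity lets $(x^l(k),u^l(k))$ be any point of that hyperplane.

(iv) *The term $h_d$ does not depend on $u$.* Varying $u^l(k)$ in (15) gives
$$\xi\,\frac{\partial h_d}{\partial u}(x,u)\,\nu=0\qquad\text{whenever }\ \eta\nu=0,\ \ \xi x+\eta u=0 .$$
By continuity this holds for all $(\xi,\eta)$ with $\eta\ne0$. If $u$ and $\nu$ are linearly independent and $\xi x\ne0$, some $\eta\ne0$ meets both conditions. Since $m\ge2$, such quadruples $(x,u,\nu,\xi)$ are dense. Hence $h_d=h_d(x)$.

(v) *The term $h_d$ does not depend on $x$.* We prove by induction on $p\geq0$ that the Jacobian satisfies $h_d'(x)A^pB=0$ for all $x$.

Let $k>n+p$. Differentiate (15) in the direction of a trajectory in the hyperplane that is zero before time $k-p-1$ and has input $\nu\in\ker\eta$ at that time. Its state at time $k-p+i$ lies in
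$$A^iB\nu+\sum_{j<i}\operatorname{im}A^jB .$$
By the induction hypothesis only the last term of (15) survives, and we get $\xi\,h_d'(x^l(k))A^pB\nu=0$.

Here $x^l(k)$ is arbitrary. By continuity, the equality holds for all $\xi$, all $\eta\ne0$ and all $\nu\in\ker\eta$. Since $m\ge2$, this covers every $\nu$, and the induction is complete.

Controllability now gives $h_d'=0$. Thus $h_d=0$, a contradiction. ∎

Theorems 1, 4 and 5 combine into a converse of the Fundamental Lemma.

**Corollary 1.** *For an analytic system with controllable linearization and any number of inputs, the following are equivalent:*

1. *the system is linear near the equilibrium;*
2. *the order $n+1$ is sufficient;*
3. *some order smaller than $(n+1)(n+2)/2$ is sufficient.*

### 3.5 Practical considerations

Condition (2) can often be excluded by inspection.

**Corollary 2.** *Let (1) be analytic and nonlinear, with controllable linearization. Every order fails in closed loop in each of the following cases:*

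(a) *$f$ extends to an entire function on $\mathbb C^{n+m}$, as it does when it is polynomial;*

(b) *$f(x,u)=f_0(x)+Bu$.*

*Proof.* By Theorems 3 and 5, it is enough to take $m=1$ and show that (2) forces $r=1$.

(a) The identity (2) extends to $\mathbb C^{n+1}$. If $r(y)=0$, its left-hand side is zero for all $v$. Since $Ay+Bv$ vanishes for at most one $v$, it follows that $r(Ay+Bv)=0$ for all $v$. The complex zero set of $r$ is thus invariant under the linear dynamics. Every state can be steered to the origin, where $r=1$. So the zero set is empty and $r$ is constant.

(b) The left-hand side of (2) is affine in $v$, with slope $r(y)B$. Hence $r(Ay+Bv)$ does not depend on $v$ and equals $r(y)$. Steering $y$ to the origin gives $r=1$. ∎

Both cases cover the quadratic example and the discretized pendulum of De Persis and Tesi (2021). For such single-input systems the loss of rank can defeat the design. If $U_{0,T}=KX_{0,T}$, then $U_{0,T}Q(X_{0,T}Q)^{-1}=K$ for every admissible $Q$. Since only an algebraic set of gains is excluded, we may choose $K$ so that $A+BK$ has an eigenvalue outside the closed unit disc. There are therefore arbitrarily small experiments, persistently exciting of any prescribed order, from which this formula cannot produce a stabilizing gain.

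A uniform guarantee can instead be obtained from a *margin* of excitation. For the controllable linearization, Berberich et al. (2023, Theorem III.2) bound the smallest singular value of the input-state data matrix from below by $c_1\sigma_{\min}(H_{n+1}(u))$, where $c_1>0$ depends on $(A,B)$. At small amplitude $\varepsilon$ and fixed $T$, the nonlinear and linear states differ by $O(\varepsilon^2)$. The perturbation argument of De Persis and Tesi (2021) then gives
$$\sigma_{\min}\begin{bmatrix}U_{0,T}\\X_{0,T}\end{bmatrix}\ \ge\ c_1\,\sigma_{\min}(H_{n+1}(u))-c_2\,\varepsilon^2 .$$
The failing experiments thus have a margin of size $O(\varepsilon^2)$, whereas scaling a fixed experiment keeps the margin proportional to $\varepsilon$. This reconciles our results with Theorem 2.

Finally, the necessity proofs use only the Taylor series of $f$. They also show that a $C^\infty$ system with controllable linearization has no sufficient order unless its Taylor series is that of a linear system or, when $m=1$, of a rescaled linear system. We have not determined whether a nonzero remainder that vanishes to infinite order is compatible with $L^*<\infty$.

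## 4. Conclusions

Among analytic systems with controllable linearization, we have determined those for which persistency of excitation of some order guarantees full-rank data near the equilibrium. They are the linear systems and the single-input systems obtained from them by a polynomial rescaling. The nonlinear members of this family need an order at least quadratic in the state dimension. For all other systems in the class, the failure observed by De Persis and Tesi occurs at every order, so raising the order cannot replace scaling or a quantitative margin.

Our results concern guarantees over all small initial states and assume that the full state is measured. The corresponding classifications for experiments that start exactly at the equilibrium, and for input-output data, remain open.
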